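# Uniform Dominance in Rising Bandits with Known Horizons: All Concave Rewards, With and Without Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

In a rising multi-armed bandit, an arm improves each time it is selected, so the best arm depends on the horizon $T$. Song et al. (2026) proved that their horizon-aware algorithm CURE-UCB never has larger regret than the horizon-agnostic R-ed-UCB, provided rewards are deterministic and linear-then-flat. They left open whether such a guarantee holds for other curves or under noise. We answer both questions. Our policy, Guarded CURE, dominates R-ed-UCB on every concave instance, for every number of arms and every horizon. Dominance is exact without noise and holds up to an arbitrarily small additive term with noise. The policy is at least as good as CURE-UCB on deterministic linear-then-flat instances, and its advantage over R-ed-UCB can be linear in $T$ even under noise. We also show that CURE-UCB itself has no such guarantee, that the factor one in the comparison is optimal, and that the additive term cannot be removed.

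## 1 Introduction

Rising Multi-Armed Bandits (RMABs) describe how to divide a budget among options that improve with use, such as models in training. The budget $T$ is often known in advance. This matters when an early peaker competes with a late bloomer, because the late bloomer is worth training only if enough time remains.

Song et al. (2026) made this benefit precise through a comparison on individual instances. Their main theorem states that CURE-UCB has regret no larger than R-ed-UCB (Metelli et al., 2022) on every deterministic Linear-Then-Flat (LTF) instance. They identify the extension to stochastic and non-LTF instances as an open direction.

The extension requires a different algorithm. We give an instance within $2/T$ of an LTF instance on which CURE-UCB has regret $\Omega(T)$ and R-ed-UCB has regret $O(1)$. On this instance, CURE-UCB invests in an arm that R-ed-UCB quickly abandons, and the arm later stops growing.

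Our policy avoids this by checking each proposed selection. It accepts the proposal when the data show that R-ed-UCB would make the same pull at some round before the horizon. The total reward depends only on the final pull counts, so making this pull early costs nothing. The early information can then justify committing to one arm and skipping the baseline's other pulls. The check is a counting condition. It is strict enough to give dominance on all concave instances, yet it never blocks CURE-UCB on a deterministic LTF instance.

We make the following contributions.

- We introduce Guarded CURE (Section 4) and prove that it dominates R-ed-UCB on all concave instances, exactly without noise and with high probability under noise (Section 5.1).
- We show that it retains the gains of CURE-UCB on deterministic LTF instances. We also give noisy instances on which its regret is $\widetilde O(T^{2/3})$ while that of R-ed-UCB is $\Omega(T)$ (Section 5.1).
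- We prove that the guarantee is tight in its multiplicative factor and in its need for an additive term (Section 5.2).
- Without noise, we extend dominance to every deterministic, horizon-agnostic, no-regret baseline that first selects each arm twice (Section 5.3).

## 2 Related work

Heidari et al. (2016) identified the optimal policy for rising bandits and gave a horizon-aware algorithm for deterministic rewards. Metelli et al. (2022) introduced R-ed-UCB, and Fiandri et al. (2024) proved regret lower bounds. Amichay and Mansour (2025) obtained nearly tight rates for linear drift and showed that an unknown horizon forces linear worst-case regret. Blum and Ravichandran (2025) and Li (2026) study competitive ratios. These works compare a learner with the offline optimum. The closest result to ours is Theorem 5.2 of Song et al. (2026), which compares two learners on each instance. We know of no earlier extension of it beyond deterministic LTF rewards.

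Our algorithm combines several existing ideas. Its proposal is the CURE-UCB index, and its commitment test adapts the elimination tests of Heidari et al. (2016) and Li et al. (2020). Conservative bandits (Wu et al., 2016) also check an optimistic proposal before using it, with a fixed arm as the baseline. Banerjee et al. (2022) feed stored rewards to a simulated base algorithm. Our confidence sets follow the interval-residual construction of Davies et al. (2009). The new ingredient is the guard, which certifies future pulls of an adaptive baseline whose trajectory is not yet known.

## 3 Problem Formulation

There are $K\ge2$ arms. The $n$-th selection of arm $i$ returns $X_i(n)$, with mean $\mu_i(n)\in[0,1]$. The rewards are independent, and $X_i(n)-\mu_i(n)$ is $\sigma^2$-subgaussian for a known $\sigma\ge0$. We compare policies by running them on the same reward table $(X_i(n))$.

**Assumption 3.1 (Rising concave rewards).** For each arm, $\gamma_i(n)=\mu_i(n+1)-\mu_i(n)$ is nonnegative and nonincreasing in $n$.

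An instance is *LTF* if $\mu_i(n)=\min\{a_in,b_i\}$, where $a_i\in(0,1)$, $b_i\in(0,1]$ and $c_i=b_i/a_i$ is an integer.

**Regret minimization.** For a vector $N$ of pull counts with sum $T$, let
$$J(N)=\sum_i\sum_{n=1}^{N_i}\mu_i(n).$$
Its maximum is $J^*=\max_i\sum_{n\le T}\mu_i(n)$ (Heidari et al., 2016). A policy $\pi$ with final counts $N^\pi$ has regret $\mathrm{Reg}_\mu(\pi,T)=J^*-\mathbb E J(N^\pi)$.

**Baselines.** For a sequence $f$, define
$$L_k^f(s)=f(k)+(s-k)\bigl(f(k)-f(k-1)\bigr).$$
Fix $\epsilon\in[0,1/2)$, write $h=h(k)=\max\{1,\lfloor\epsilon k\rfloor\}$, and define
$$P^f(k,s)=\frac1h\sum_{l=k-h+1}^{k}\left[f(l)+(s-l)\frac{f(l)-f(l-h)}h\right],\qquad
w_x(k,s)=\sigma(s-k+h-1)\sqrt{\frac{10x}{h^3}}.$$
R-ed-UCB, written $\pi^{\rm red}$, has confidence parameters $\delta_s\in(0,1)$. At round $s$, it gives an arm $i$ with $k$ previous pulls the index
$$Q_i(k,s)=P^{X_i}(k,s)+\beta(k,s),\qquad \beta(k,s)=w_{\log(1/\delta_s)}(k,s),$$
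and it selects the arm of largest index. When $\sigma=\epsilon=0$, this index is $L_k^{\mu_i}(s)$.

Deterministic CURE-UCB, written $\pi^{\rm cure}$, instead uses the index $L_k^{\mu_i}(k+r_t)$ at round $t$, where $r_t=(T-t+2)/2$.

**Conventions.** Ties go to the smallest label. The algorithms being compared share an initialization of $n_0\ge2$ pulls per arm. They coincide if $T\le Kn_0$, so we assume $T>Kn_0$. When $\sigma=\epsilon=0$, we also allow $n_0=1$, as Song et al. do. In that case all curves are extended by $f(0)=0$ and must be concave from $0$ onward, as LTF curves are.

## 4 Algorithm

Guarded CURE, written $\pi^{\rm guard}$, takes as input $T$, the parameters of R-ed-UCB, and a failure probability $\delta\in(0,1)$. It uses an optimistic remaining average $U_i$, a pessimistic current value $D_i$, and a count $W_i$ of contested rounds.

**Algorithm 1 (Guarded CURE).** After initialization, apply the first available step at each round $t$.

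1. **Commit.** If some arm $i$ has $D_i\ge U_j$ for all $j\ne i$, select $i$ in every remaining round.
2. **Guard.** Let $i=\arg\max_jU_j$. If $W_i\le T-t$, select $i$.
3. **Replay.** Run R-ed-UCB from its first round on the stored rewards until it requests an unobserved reward. Select the requested arm.

Only $t-1$ rewards are stored, so the request in Step 3 occurs by simulated round $t$.

### 4.1 The Index and the Guard

Let $n_j$ be the count of arm $j$ before round $t$, and put $\Lambda=\log(2KT^2/\delta)$. Let $\mathcal C_j$ be the set of nondecreasing concave curves $f:[T]\to[0,1]$ such that
$$\Bigl|\sum_{l\in I}\bigl(X_j(l)-f(l)\bigr)\Bigr|\le\sigma\sqrt{2\Lambda|I|}\qquad\text{for every interval }I\subseteq[n_j].$$
If some $\mathcal C_j$ is empty, the algorithm goes directly to Step 3. Otherwise, set
$$U_j=\max_{f\in\mathcal C_j}L_{n_j}^f(n_j+r_t),\qquad D_j=\min_{f\in\mathcal C_j}f(n_j).$$

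For each round $s$ with $Kn_0<s\le T$, define
$$\ell_i(s)=\min\{Q_i(k,s):n_0\le k\le n_i,\ k<s\},$$
$$u_j(s)=\max\{P^f(k,s)+\beta(k,s)+w_\Lambda(k,s):f\in\mathcal C_j,\ n_j\le k<s\},$$
with $\max\emptyset=-\infty$. Thus $\ell_i(s)$ bounds the baseline's index from below at counts up to $n_i$. The quantity $u_j(s)$ is an upper confidence bound on its index at counts from $n_j$ onward.

Call round $s$ *contested for $i$* if some $j\ne i$ has $u_j(s)>\ell_i(s)$, or has $u_j(s)=\ell_i(s)$ and $j<i$. Then $W_i$ is the number of rounds contested for $i$.

These quantities require polynomially many linear programs. When $\sigma=\epsilon=0$, they have closed forms. In that case $U_j$ is the CURE-UCB index, $D_j=\mu_j(n_j)$, and $u_j(s)=L_{n_j}^{\mu_j}(s)$ for $s>n_j$, by Lemma G.1.

**Remark: Comparison with the two baselines.** Consider a flat arm and a linear arm that overtakes it after $c$ pulls, with $c$ well below $T/2$. R-ed-UCB waits about $c$ rounds before training the linear arm. Only those early rounds are contested, so the guard permits training until about round $T-c$. The linear arm overtakes the flat arm before then, and Step 1 commits to it.

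## 5 Analysis

Section 5.1 gives the dominance theorem and the gains it permits. Section 5.2 shows that the theorem is tight, and Section 5.3 treats other baselines.

### 5.1 Horizon Awareness for General Concave Rewards

**Theorem 5.1 (Uniform dominance).** Consider any $K$, any $T$, and any instance satisfying Assumption 3.1. If $\sigma=0$, then
$$\mathrm{Reg}_\mu(\pi^{\rm guard},T)\le\mathrm{Reg}_\mu(\pi^{\rm red},T).$$
If $\sigma>0$, then $J(N^{\pi^{\rm guard}})\ge J(N^{\pi^{\rm red}})$ with probability at least $1-\delta$, and
$$\mathrm{Reg}_\mu(\pi^{\rm guard},T)\le\mathrm{Reg}_\mu(\pi^{\rm red},T)+\delta T.$$

To see why the guard works, note that R-ed-UCB must collect at least $T-t+1$ rewards that we have not yet seen. If none comes from arm $i$, each must be collected in a round contested for $i$. The guard checks that there are too few such rounds. The proof is in Appendix A.

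Every regret bound for R-ed-UCB therefore transfers to Guarded CURE, at an additive cost of one when $\delta=1/T$. This includes the cumulative-increment bound of Metelli et al. (2022, Theorem 4.4), which has the same order as the general bound of Song et al.

The next theorem shows that the guard costs nothing on the class covered by the earlier dominance result.

**Theorem 5.2 (No loss on LTF instances).** Let $\sigma=\epsilon=0$. On every LTF instance, Guarded CURE makes the same selections as CURE-UCB until it commits, and
$$\mathrm{Reg}_\mu(\pi^{\rm guard},T)\le\mathrm{Reg}_\mu(\pi^{\rm cure},T).$$

The proof is in Appendix B. In particular, Guarded CURE retains the separation between $O(1)$ and $\Omega(T)$ regret in Proposition 5.3 of Song et al. A linear advantage also survives noise.

**Theorem 5.3 (A linear advantage under noise).** Fix $K\ge2$, $\sigma>0$, $\epsilon\in(0,1/2)$, $n_0\ge2$, $a\ge1$ and $\Delta\in(0,1/4]$. Use $\delta_s=s^{-3}$ and $\delta=T^{-a}$. Suppose arm 1 is optimal and, for some $b$ and some integer $m\in[2,T]$,
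$$\mu_1\bigl(\lfloor(1/2-\Delta)T\rfloor\bigr)\ge b+\Delta,\qquad L_m^{\mu_j}(T)\le b\quad(j\ge2).$$
If $K\ge3$, suppose also that $\mu_j(m)=b$ for all $j\ge2$. Then
$$\mathrm{Reg}_\mu(\pi^{\rm guard},T)=O\bigl(m+T^{2/3}\log^{1/3}T\bigr),$$
with a constant depending only on the fixed parameters.

In particular, for $\mu_1(n)=\min\{1,2n/T\}$ and $\mu_j\equiv1/2$ for $j\ge2$,
$$\mathrm{Reg}_\mu(\pi^{\rm guard},T)=O(T^{2/3}\log^{1/3}T),\qquad
\mathrm{Reg}_\mu(\pi^{\rm red},T)\ge\left(\tfrac1{32}-o(1)\right)T.$$

The optimal arm in this theorem may keep growing throughout the horizon. The proof is in Appendix C.

### 5.2 Limits of Uniform Dominance

**Proposition 5.4 (CURE-UCB fails beyond LTF, and the factor one is optimal).** Let $K=2$, $\sigma=\epsilon=0$ and $n_0\in\{1,2\}$. For every sufficiently large $T$ divisible by four, there are concave instances $A$ and $B$, each uniformly within $2/T$ of an LTF instance, such that:

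1. $\mathrm{Reg}_A(\pi^{\rm red},T)=O(1)$ and $\mathrm{Reg}_B(\pi^{\rm cure},T)=O(1)$.
2. Every policy satisfies $\mathrm{Reg}_A(\pi,T)+\mathrm{Reg}_B(\pi,T)\ge3T/16-O(1)$.
3. $\mathrm{Reg}_B(\pi^{\rm red},T)=3T/16+O(1)$.

The proof is in Appendix D. Parts 1 and 2 show that CURE-UCB has linear regret on $A$, where R-ed-UCB has constant regret. They also show that no policy is within $o(T)$ of both algorithms on all concave instances, so Theorem 5.2 cannot extend to that class.

By Parts 1–3, any policy that dominates R-ed-UCB has regret $3T/16+O(1)$ on $B$, just as R-ed-UCB does. Hence no policy improves on R-ed-UCB by a uniform factor smaller than one.

Under noise, the additive term in Theorem 5.1 is also necessary.

**Theorem 5.5 (Exact dominance is impossible under noise).** Fix $\sigma>0$ and $T$. Let $\pi$ be a possibly randomized policy with the same initialization as R-ed-UCB. Suppose $\mathrm{Reg}_\mu(\pi,T)\le\mathrm{Reg}_\mu(\pi^{\rm red},T)$ on every instance with constant means in $(0,1)$ and $\sigma^2$-subgaussian noise. Then, on every reward table, $\pi$ almost surely makes the same selections as R-ed-UCB.

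Such constant curves are LTF, so this obstruction already appears within the class of Song et al. The proof, in Appendix E, uses a bounded-completeness argument of the kind developed by Hoeffding (1977).

### 5.3 Other Horizon-Agnostic Baselines

Without noise, the benefit of knowing the horizon extends well beyond R-ed-UCB.

**Theorem 5.6.** Let $\sigma=0$. Let $\pi$ be a deterministic horizon-agnostic policy that first selects every arm twice and has regret $o(T)$ on each fixed LTF instance. There is a horizon-aware policy $\pi^+$ such that:

1. $\mathrm{Reg}_\mu(\pi^+,T)\le\mathrm{Reg}_\mu(\pi,T)$ for every concave instance and every $T$.
2. For infinitely many $T$, some LTF instance has $\mathrm{Reg}_\mu(\pi^+,T)\le2K$ and $\mathrm{Reg}_\mu(\pi,T)\ge T/10$.

The proof is in Appendix F.

## 6 Conclusion

Knowing the horizon allows a learner to dominate R-ed-UCB on all concave rising instances while keeping the gains of CURE-UCB on deterministic LTF instances. The comparison is exact without noise and requires an arbitrarily small slack with noise. Our noisy separation for $K\ge3$ assumes that the competing arms share a plateau, although the dominance theorem needs no such assumption. Determining the gain on arbitrary noisy instances remains open.

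## Appendix

Appendices A–F prove the results of Section 5 in order. Appendix G contains three elementary lemmas.

## A Proof of Theorem 5.1

Let $\mathcal E$ be the event that, for every arm $i$,
$$\Bigl|\sum_{l\in I}\bigl(X_i(l)-\mu_i(l)\bigr)\Bigr|\le\sigma\sqrt{2\Lambda|I|}\quad\text{for all intervals }I\subseteq[T],$$
$$|P^{X_i}(k,s)-P^{\mu_i}(k,s)|\le w_\Lambda(k,s)\quad\text{for all }n_0\le k<s\le T.$$
There are at most $KT^2$ conditions. By the subgaussian tail bound and Lemma G.2, each fails with probability at most $2e^{-\Lambda}$. Hence $\Pr(\mathcal E)\ge1-\delta$. If $\sigma=0$, then $\mathcal E$ always holds.

Work on $\mathcal E$. At every round we have $\mu_j\in\mathcal C_j$, and therefore
$$Q_j(k,s)\le u_j(s)\qquad(n_j\le k<s).\tag{1}$$
Let $R$ be the vector of final counts of R-ed-UCB on the same table.

**Claim 1.** If $W_i\le T-t$ at round $t$, then $R_i>n_i$.

Suppose instead that $R_i\le n_i$. Call a selection of R-ed-UCB *new* if it selects an arm $j$ whose previous count is at least $n_j$. At most $\sum_jn_j=t-1$ selections are not new, so at least $T-t+1$ are new. None of these belongs to the initialization, and none selects $i$.

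Consider a new selection of arm $j$ at round $s$. Let $k_j$ and $k_i$ be the baseline's counts of the two arms before that round. We have $k_j\ge n_j$ and $k_i\le n_i$. By (1) and the selection rule,
$$u_j(s)\ge Q_j(k_j,s)\ge Q_i(k_i,s)\ge\ell_i(s).$$
Equality throughout requires $j<i$, by the tie-breaking rule. So round $s$ is contested for $i$. This gives $W_i\ge T-t+1$, a contradiction.

**Claim 2.** Suppose $D_i\ge U_j$ for all $j\ne i$ at round $t$. Then committing to $i$ maximizes $J(N)$ over all final counts $N$ with $N_j\ge n_j$ for every $j$.

Put $v_j=N_j-n_j$, so that $\sum_jv_j=T-t+1$. For $j\ne i$, concavity and $(v_j+1)/2\le r_t$ give
$$\sum_{l=1}^{v_j}\mu_j(n_j+l)
\le v_jL_{n_j}^{\mu_j}\!\left(n_j+\frac{v_j+1}2\right)
\le v_jU_j\le v_jD_i\le v_j\mu_i(n_i).$$
Every further pull of $i$ has mean at least $\mu_i(n_i)$. Moving all these pulls to arm $i$ therefore cannot decrease $J$, which proves the claim.

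We now show that $n_j\le R_j$ for all $j$ until the algorithm commits. This holds after initialization. Step 2 preserves it by Claim 1. Step 3 preserves it because the replay is an initial segment of the actual run of R-ed-UCB.

If the algorithm never commits, both final count vectors sum to $T$, so they are equal. If it commits, Claim 2 applies with $N=R$. In either case $J(N^{\pi^{\rm guard}})\ge J(R)$ on $\mathcal E$. Since $0\le J\le T$, taking expectations proves the theorem. ∎

## B Proof of Theorem 5.2

Call arm $j$ *open* if $n_j\le c_j$ and *closed* otherwise. The line $L_{n_j}^{\mu_j}(s)$ equals $a_js$ for an open arm and $b_j$ for a closed arm.

Suppose the two algorithms agree before round $t$, the commitment test fails at round $t$, and CURE-UCB selects $i$. We show that $W_i\le T-t$.

Arm $i$ is open. Otherwise $D_i=b_i=U_i\ge U_j$ for all $j$, and the test would pass.

Whenever CURE-UCB selects an arm that remains open, the index of that arm increases by half its slope, and no other index increases. CURE-UCB thus keeps selecting an open arm until it closes. It follows that $i$ has been selected continuously since round $t_0=t-(n_i-n_0)$, and that every other open arm has count $n_0$.

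Let $b$ be the largest plateau among closed arms, with $b=0$ if there are none. Put $x=b/a_i$. The selection of $i$ at round $t_0$ has two consequences. First, every other open arm $j$ has $a_j\le a_i$, with equality only if $j>i$. Second, $x\le n_0+r_{t_0}$, or equivalently
$$2x\le n_0+n_i+T-t+2.\tag{2}$$

Since $\ell_i(s)=a_is$, open arms contest no round, and closed arms contest only rounds $s\le x$. Hence
$$W_i\le\max\{0,\lfloor x\rfloor-Kn_0\}.\tag{3}$$

*Case 1: $n_i<x$.* Inequality (2) gives $x<n_0+T-t+2$.

*Case 2: $n_i\ge x$.* Here $D_i\ge b$, so the commitment test for $i$ fails because of an open arm $j$. Thus $a_in_i<a_j(n_0+r_t)$. It follows that $x\le n_i<n_0+r_t\le n_0+T-t+2$.

In both cases,
$$\lfloor x\rfloor\le T-t+n_0+1\le T-t+Kn_0.$$
By (3), the guard accepts $i$. Induction shows that the algorithms agree until Guarded CURE commits. Claim 2 shows that committing is at least as good as the continuation of CURE-UCB. ∎

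## C Proof of Theorem 5.3

Put
$$c=\lfloor(1/2-\Delta)T\rfloor,\quad
g=\lceil C_1T^{2/3}\log^{1/3}T\rceil,\quad
M=C_2(m+g),\quad M'=C_3M.$$
The integers $C_1,C_2,C_3$ are sufficiently large constants, chosen in this order. We may assume $KM'+g\le\Delta T$, since otherwise the claimed bound follows from $\mathrm{Reg}\le T$.

Let $\kappa=\sqrt{5/6}$, and let $\mathcal F$ be the event that
$$|P^{X_i}(k,s)-P^{\mu_i}(k,s)|\le\kappa\beta(k,s)$$
for all arms $i$, all $M<s\le T$ and all $n_0\le k<s$. Lemma G.2 gives
$$\Pr(\mathcal F^c)\le2K\sum_{s>M}s^{-3/2}\le4K/\sqrt M.$$
So the complement of $\mathcal E\cap\mathcal F$ contributes $O(T^{2/3})$ to the regret. Work on $\mathcal E\cap\mathcal F$. By Lemma G.1,
$$Q_i(k,s)\ge\mu_i(s)+(1-\kappa)\beta(k,s)\qquad(s>M).\tag{4}$$

**Competitors with at least $M$ pulls.** On an observed interval of length $g$, the averages of $\mu_j$ and of any $f\in\mathcal C_j$ differ by at most $\eta=2\sigma\sqrt{2\Lambda/g}$. Choose $C_1$ so that $\eta(1+2T/g)\le\Delta/4$.

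Let $j\ge2$ have $n_j\ge M$, and put $p=m+2g$. Let $\Phi^f$ be the affine function of Lemma G.3. For $f\in\mathcal C_j$, integer $k$ and real $s$ with $p\le k\le s\le T$, Lemmas G.1 and G.3 give
$$L_k^f(s)\le\Phi^f(s)\le\Phi^{\mu_j}(s)+\eta(1+2T/g)\le b+\Delta/4.$$

Choose $C_2$ so that $M\ge\max\{n_0,1/\epsilon\}$, $(1-2\epsilon)M\ge p$, and
$$\beta(k,s)+w_\Lambda(k,s)\le\Delta/4\qquad(M\le k<s\le T).$$
We have $n_j+r_t\le T$, and $k-2h(k)+2\ge p$ for $k\ge M$. Lemma G.1 now yields
$$U_j\le b+\Delta/4,\qquad u_j(s)\le b+\Delta/2.\tag{5}$$

**The optimal arm.** Consider a round before commitment at which all competitors have at most $M'$ pulls. Then $n_1+r_t\ge(T-KM')/2\ge c$, so
$$U_1\ge L_{n_1}^{\mu_1}(c)\ge\mu_1(c)\ge b+\Delta.$$
Every competitor has $D_j\le b$, so Step 1 cannot commit to a competitor. By (5), Step 2 cannot select a competitor with at least $M$ pulls.

Suppose in addition that all competitors have at least $M$ pulls. We show that Step 3 is not reached.

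- If $n_1\ge c+g$, averaging over $(c,c+g]$ gives $D_1\ge b+\Delta-\eta$. By (5), Step 1 commits to arm 1.
- If $n_1<c+g$, then $t\le c+g+(K-1)M'$. By (4) and (5), no round $s>c+M$ is contested for arm 1. Since $T-2c\ge KM'+g$, we have $W_1\le c+M\le T-t$. So Step 1 or Step 2 selects arm 1.

**Replay.** It remains to show that Step 3 never selects a competitor $j$ with $n_j=M'$. If it did, the preceding argument would give another competitor $j'$ with $n_{j'}<M$. Thus $K\ge3$, and both curves equal $b$ from count $m$ onward.

At the simulated round $s>M'$ of this request, arm $j$ has count $M'$ and arm $j'$ has some count $k'<M$. We have
$$Q_j(M',s)\le b+2\beta(M',s),\qquad
Q_{j'}(k',s)\ge b+(1-\kappa)\beta(k',s).$$
Using $s-k'\ge s/2$, $h(k')\le M$ and $h(M')\ge\epsilon M'/2$, we obtain
$$\frac{\beta(k',s)}{\beta(M',s)}\ge\frac12\left(\frac{\epsilon C_3}2\right)^{3/2}>\frac2{1-\kappa}$$
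for large $C_3$. This contradicts the baseline's selection of $j$.

Each competitor therefore receives at most $M'$ pulls. Since arm 1 is optimal, the regret is at most $KM'+O(T^{2/3})$.

**The example.** For large $T$, the stated instance satisfies the hypotheses with $b=1/2$, $m=2$ and $\Delta=1/8$. On $\mathcal F$, for $M\le k<s\le T/8$,
$$Q_1(k,s)\le2s/T+2\beta(k,s)<1/2.$$
By (4), every other index is at least $1/2$. Hence $T-R_1\ge\lfloor T/8\rfloor-M$.

The horizon average $\bar\mu_1=J^*/T$ is at least $3/4$, and no prefix average of $\mu_1$ exceeds it. Consequently,
$$J^*-J(R)\ge(T-R_1)(\bar\mu_1-1/2)\ge(T-R_1)/4.$$
Since $M=o(T)$ and $\Pr(\mathcal F)\to1$, the lower bound follows. ∎

## D Proof of Proposition 5.4

**Construction.** We perturb the usual lower-bound construction with truncated linear curves (Fiandri et al., 2024; Blum and Ravichandran, 2025). Put $\eta=1/T$, $p=T/4$, and
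$$f_1(n)=\frac{n-2\eta\max\{n-3,0\}}T,\qquad f_2(n)=\frac{(1-\eta)n}T.$$
Instance $A$ has curves $f_1(\min\{n,p\})$ and $f_2(n)$. Instance $B$ has curves $f_1(n)$ and $f_2(\min\{n,p\})$.

Both $f_1$ and $f_2$ lie in $[(n-2)/T,n/T]$. So an allocation that gives $y$ pulls to the truncated arm has regret $\rho(y)+O(1)$, where
$$\rho(y)=\frac1T\left(\sum_{n=T-y+1}^{T}n-\sum_{n=1}^{y}\min\{n,p\}\right).$$
The function $\rho$ is concave, equals $y(T-y)/T$ for $y\le p$, and satisfies $\rho(T)\ge9T/32$. Therefore
$$\rho(y)\ge\tfrac34\min\{y,p\}.\tag{6}$$

**R-ed-UCB on $A$.** Arm 2 always has index $(s-\eta s)/T$. After four pulls, arm 1 has index at most $(s-2\eta(s-3))/T$, which is smaller for $s\ge7$. Arm 1 thus receives at most six pulls, and the regret is $O(1)$.

**CURE-UCB on $B$.** While arm 2 has count $n_0$, its index is $(1-\eta)(n_0+r_t)/T$. If $n_1\le3$, arm 1 has the larger index $(n_1+r_t)/T$. If $n_1\ge4$, then $n_1+r_t\le T$ shows that its index is at least $(n_1+r_t-2)/T$, which is again larger. CURE-UCB selects only arm 1 after initialization. This proves Part 1.

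**Arbitrary policies.** The two instances give identical observations during the first $p$ rounds. Use the same internal randomness on both, and let $y_1+y_2=p$ be the counts at that time. By (6), the two regrets sum to at least
$$\tfrac34\mathbb E(y_1+y_2)-O(1)=3T/16-O(1).$$
This proves Part 2.

**R-ed-UCB on $B$.** Once arm 2 has $p+1$ pulls, its index is below $p/T$, and the round $s$ is at least $p+3$. The index of arm 1 is then at least $f_1(s)>p/T$. Arm 2 therefore receives at most $p+1$ pulls, giving regret at most $3T/16+O(1)$. Parts 1 and 2 give the matching lower bound. ∎

## E Proof of Theorem 5.5

There is a $\theta>0$, depending only on $\sigma$, such that every centered variable $Y$ with $\mathbb Ee^{Y^2/\theta^2}\le2$ is $\sigma^2$-subgaussian (Vershynin, 2018, Proposition 2.5.2). Let $\mathcal P$ be the set of finitely supported laws with mean $1/2$ and $\mathbb Ee^{(X-1/2)^2/\theta^2}<2$.

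For a fixed table $x\in\mathbb R^{KT}$ and an arm $j$, define
$$\Psi_j(x)=\mathbb E[N_j^\pi(x)]-R_j(x),$$
where the expectation is over the internal randomness of $\pi$. Note that $|\Psi_j|\le T$.

**Claim 3.** If the table entries are independent with laws in $\mathcal P$, then $\mathbb E\Psi_j(X)=0$.

Mix each reward law of arm $j$, with weight $\lambda$, with a point mass at $1$. For small $\lambda>0$, continuity shows that the centered laws still satisfy the subgaussian criterion. Arm $j$ now has constant mean $1/2+\lambda/2$, and the other arms have mean $1/2$.

The assumed dominance gives $(\lambda/2)\mathbb E_\lambda\Psi_j\ge0$. Dividing by $\lambda/2$ and letting $\lambda\downarrow0$ gives $\mathbb E\Psi_j\ge0$. Using a point mass at $0$ gives the reverse inequality.

**Claim 4.** $\Psi_j(x)=0$ for every table $x$.

First let $\phi:\mathbb R\to\mathbb R$ be bounded, with mean zero under every law in $\mathcal P$. The point mass at $1/2$ gives $\phi(1/2)=0$.

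For $y<1/2<z$, put mass $\lambda(z-1/2)$ at $y$, mass $\lambda(1/2-y)$ at $z$, and the remaining mass at $1/2$. This law belongs to $\mathcal P$ for small $\lambda>0$. Hence
$$(z-1/2)\phi(y)+(1/2-y)\phi(z)=0.$$
Letting $z\to\infty$ gives $\phi(y)=0$, since $\phi$ is bounded. The identity then gives $\phi(z)=0$. Thus $\phi\equiv0$.

Apply this fact to one coordinate of $\Psi_j$ after integrating out the others. It shows that the conclusion of Claim 3 remains true with that coordinate fixed at any real value. Repeating the argument for every coordinate proves Claim 4.

Finally, suppose the two policies agree almost surely before round $t>Kn_0$ on some table, and R-ed-UCB selects $i$ at round $t$. The newest reward has a positive coefficient in $Q_i(k,s)$. We can therefore choose the unobserved rewards of arm $i$ successively so large that R-ed-UCB selects $i$ in every remaining round.

On this modified table, $R_j=n_j$ for each $j\ne i$. We also have $N_j^\pi\ge n_j$ almost surely, so Claim 4 forces $N_j^\pi=n_j$ almost surely. Thus $\pi$ selects $i$ at round $t$. This decision does not depend on the modified entries, so it is the same on the original table. Induction completes the proof. ∎

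## F Proof of Theorem 5.6

**The policy.** After the initialization of $\pi$, the policy $\pi^+$ applies the commitment test of Algorithm 1 at each round. If the test fails, it continues a simulation of $\pi$.

Call an arm *flat* if its last observed increment is zero. All future rewards of a flat arm are known, so $\pi^+$ answers simulated requests for it without pulling it. It makes a real pull at the next request for an arm that is not flat. If the simulation first completes $T$ rounds, $\pi^+$ commits to an arm of largest current value.

**Dominance.** Until commitment, $n_j\le N_j^\pi$ for all $j$. If there is no commitment, the final counts agree. Commitment through the test is covered by Claim 2. If the simulation finishes, every pull of $\pi$ not yet made is on a flat arm, and its value is at most the largest current value. Committing is again at least as good. This proves Part 1.

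**The gap.** Fix an even integer $m\ge4K$. Let $\mu_1(n)=\min\{1,n/(2m)\}$ and $\mu_j\equiv1/2$ for $j\ge2$. Let $\tau$ be the round in which $\pi$ makes its $2m$-th pull of arm 1. This round is finite because $\pi$ has regret $o(T)$.

*Case 1: $\tau\ge5m/2$.* Take $T=\tau$. Arm 1 is optimal, and $\pi$ has regret $(T-2m)/2\ge T/10$. After initialization, the only real pulls requested by the simulation are on arm 1. While $n_1\le m$,
$$U_1=\frac{n_1+T-2K+3}{4m}>\frac12,$$
so $\pi^+$ cannot commit to another arm. It commits to arm 1 when $n_1=m$, and its regret is at most $2K$.

*Case 2: $\tau<5m/2$.* Take $T=m$, for which a constant arm is optimal. The policy $\pi$ makes fewer than $m/2$ pulls of constant arms by round $\tau$. It therefore pulls arm 1 more than $m/2$ times by round $m$. The first $m/2$ of these rewards are at most $1/4$, so its regret is at least $T/8$. Immediately after initialization, $U_1\le(m+1)/(4m)\le1/2$. Thus $\pi^+$ commits to a constant arm and has regret at most one.

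In both cases $T\ge m$. Letting $m$ grow gives infinitely many horizons. ∎

## G Proof of Lemmas

**Lemma G.1.** Let $f$ be concave. Then $L_k^f(s)\ge f(s)$ at every integer $s$ in its domain, and $L_k^f(s)$ is nonincreasing in $k$ for $k\le s$. For integers $n_0\le k<s$,
$$f(s)\le P^f(k,s)\le L_{k-2h(k)+2}^f(s).$$

*Proof.* The first statement is concavity. The second follows from
$$L_{k+1}^f(s)-L_k^f(s)=(s-k)\bigl(f(k+1)-2f(k)+f(k-1)\bigr).$$
Each summand of $P^f(k,s)$ extends the chord through $l-h$ and $l$ to $s$. By concavity, it lies between $f(s)$ and $L_{l-h+1}^f(s)$. Since $l-h+1\ge k-2h+2$, the last statement follows. ∎

**Lemma G.2.** For fixed $i$, $n_0\le k<s$ and $x>0$,
$$\Pr\bigl(|P^{X_i}(k,s)-P^{\mu_i}(k,s)|>w_x(k,s)\bigr)\le2e^{-x}.$$

*Proof.* This is the estimate behind the bonus of Metelli et al. (2022). Put $d=s-k+h-1\ge h$. The difference is a weighted sum of $2h$ independent noise variables. Of its weights, $h$ have absolute value at most $2d/h^2$, and the others have absolute value at most $d/h^2$. Their squares sum to at most $5d^2/h^3$. The subgaussian tail bound gives the result. ∎

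**Lemma G.3.** Let $f$ be concave, $m\ge2$, $g\ge1$ and $p=m+2g\le T$. Let $\Phi^f$ be the affine function with the same averages as $f$ on the integer intervals $I_1=(m,m+g]$ and $I_2=(m+g,p]$. Then
$$L_p^f(s)\le\Phi^f(s)\le L_m^f(s)\qquad(s\ge p).$$

*Proof.* The sequence $\psi=f-\Phi^f$ is concave and has average zero on both intervals.

If $\psi(p)>\psi(p-1)$, then $\psi$ is strictly increasing up to $p$, and the two averages differ. If $\psi(p)>0$, choose $y\in I_1$ with $\psi(y)\ge0$. Concavity then makes $\psi$ positive throughout $I_2$, which is again impossible. Hence, for $s\ge p$,
$$L_p^f(s)-\Phi^f(s)=\psi(p)+(s-p)\bigl(\psi(p)-\psi(p-1)\bigr)\le0.$$

For the upper bound, averaging $f\le L_m^f$ over $I_2$ shows that $\Phi^f\le L_m^f$ at the midpoint of $I_2$. The slope of $\Phi^f$ is an average of increments of $f$ beyond $m$, so it is at most the slope of $L_m^f$. The inequality therefore holds to the right of that midpoint. ∎
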